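# The hidden penalty of fuzzy modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rule that chooses the number of communities $K$ of an overlapping weighted network by running the spectral algorithm DFSP with $k=1,2,\ldots$ communities and maximizing the fuzzy weighted modularity. The rule has no penalty term, so it is unclear why it should avoid overfitting. We show that the vertex hunting step supplies a penalty, at least of the order of the inverse coherence of the eigenvectors. As a result, the maximizer over all $k\le n$ is consistent in dense assortative networks with polynomially fewer mixed nodes than pure ones, for any weight distribution with finite moments. For Normal weights we also find the limit of DFSP with too many communities. This limit is random. It shows that the rule survives a small fraction of mixed nodes and can fail when the fraction is large. For the membership vectors on which the rule was first tested, a small fraction of pure nodes makes it prefer four communities to the true three with limiting probability above $0.9$.

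## 1 Introduction

Community detection algorithms usually take the number of communities as an input. For overlapping networks, Nepusz et al. [1] proposed choosing it by maximizing a fuzzy version of modularity. Qing and Wang [2] combined this score with the signed modularity of [3] and with a spectral algorithm, DFSP, for their mixed membership distribution-free (MMDF) model. The resulting estimator is called KDFSP. It performs well in their experiments, and the same strategy has been used for categorical data and multi-layer networks [4, 5]. To our knowledge, the evidence for it is entirely numerical.

Its success calls for an explanation. A membership matrix with $k>K$ columns can imitate the true one by leaving the surplus columns empty, and modularity charges nothing for empty columns. Why does DFSP not do this, and what does it do instead?

Existing theory does not answer this question. Estimators of $K$ with guarantees, such as [6, 7, 8], use eigenvalue thresholds or tests. The consistency theorems for modularity in [9, 10] concern its global maximizer over hard partitions. The analyses of successive projection in [11, 12, 13] use the correct number of vertices. The closest work is that of Taing and Levin [14]. Under homogeneous variances, they prove that surplus eigenvectors are delocalized and that an embedding weighted by eigenvalues stays consistent when its dimension is too large. For DFSP, we find that delocalization has the opposite effect: it forces the overspecified estimate away from the truth.

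Our contributions are as follows.

(1) We prove a deterministic inequality, sharp up to a constant, which keeps the output of DFSP with $k>K$ away from every balanced partition into $K$ classes (Theorem 1).

(2) We prove that KDFSP is consistent for almost pure networks under the classical sign condition for modularity. The weight distribution is general and no upper bound on $k$ is needed (Theorem 2).

(3) For Normal weights, we find the limit of DFSP with $K+m$ communities (Theorem 3). It gives consistency under light overlap and inconsistency under heavy overlap (Corollaries 1 and 2).

***Notations.*** We write $[n]=\{1,\ldots,n\}$, $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|M\|_{2\to\infty}$ for the largest Euclidean norm of a row. The $e_a$ are the standard unit vectors and $\mathbf 1$ is the all-ones vector. A membership matrix is a matrix whose rows are probability vectors. We put $\mathcal N(z)=\max(0,z)/\|\max(0,z)\|_1$, with an arbitrary probability vector as value if $z\le0$. "With high probability" means with probability tending to one.

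## 2 The Model and the Estimator

Let $\Pi$ be an $n\times K$ membership matrix in which each community has a pure node, that is, a row equal to $e_a'$. Let $P$ be symmetric and invertible, and put $\Omega=\rho\Pi P\Pi'$. Under MMDF, the adjacency matrix $A$ is symmetric with independent entries on and above the diagonal. For $i<j$, the weight $A(i,j)$ has a law $\mathcal F_{\Omega(i,j)}$ with mean $\Omega(i,j)$. The network is *without loops* if the diagonal of $A$ is zero, and *with loops* if $\mathbb EA(i,i)=\Omega(i,i)$. We keep $K\ge2$, $P$, $\rho>0$ and the family $\mathcal F$ fixed as $n\to\infty$.

**Assumption 1.** For each $q$, $\mathbb E|A(i,j)|^q$ is bounded uniformly in $i,j,n$. Moreover, $\Sigma_n=\Pi'\Pi/n$ converges to an invertible matrix $\Sigma$.

The successive projection algorithm (SP) selects a longest vector from a given set, projects all vectors onto its orthogonal complement, and repeats. We call the selected vectors or their indices *pivots*, and the projected vectors *residuals*. Ties may be broken arbitrarily.

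Let $\hat U_k$ contain the $k$ leading orthonormal eigenvectors of $A$, ordered by the magnitude of their eigenvalues. DFSP runs SP on the rows of $\hat U_k$, obtains pivots $\mathcal I=(i_1,\ldots,i_k)$, and returns
$$\hat\Pi_k(i,:)=\mathcal N(Z(i,:)),\qquad Z=\hat U_k\,\hat U_k(\mathcal I,:)^{-1}.$$
The output does not change if $\hat U_k$ is multiplied on the right by an orthogonal matrix.

Put $A^\pm=\max(0,\pm A)$ and $d^\pm=A^\pm\mathbf 1$. With the convention $0/0=0$, the fuzzy weighted modularity of a membership matrix $Y$ is
$$Q(Y)=\frac{\operatorname{tr}(Y'MY)}{\|d^+\|_1+\|d^-\|_1},\qquad M=A-\frac{d^+(d^+)'}{\|d^+\|_1}+\frac{d^-(d^-)'}{\|d^-\|_1}.$$
We write $Q_k=Q(\hat\Pi_k)$. KDFSP returns a maximizer of $Q_k$.

We next define the population version of $Q$. Fix membership vectors $\pi_1,\ldots,\pi_J$, called *types*, and a probability vector $p$ of proportions. Let $\omega^\pm(a,b)=\mathbb E\max(0,\pm X)$ for $X\sim\mathcal F_{\rho\pi_a'P\pi_b}$. Put $u^\pm=\omega^\pm p$, $S^\pm=p'u^\pm$, and
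$$B_p(a,b)=\frac{p_ap_b}{S^++S^-}\Big(\rho\pi_a'P\pi_b-\frac{u_a^+u_b^+}{S^+}+\frac{u_a^-u_b^-}{S^-}\Big).\tag{1}$$
The rows of $B_p$ sum to zero, and $B_p$ is continuous in $p$ wherever $\sum_ap_a\pi_a\pi_a'$ is invertible. Given a partition of the nodes into classes $\mathcal C_a$, we write $\bar y_a$ for the average of the rows of $Y$ over $\mathcal C_a$.

**Lemma 1.** *(Population modularity.) Let Assumption 1 hold. Suppose the classes $\mathcal C_1,\ldots,\mathcal C_J$ have proportions $\hat p\to p$, and all but $O(n^\zeta)$ nodes of each $\mathcal C_a$ have type $\pi_a$, where $0\le\zeta<1$. Then, uniformly over membership matrices $Y$ with any number of columns,*
$$Q(Y)=\sum_{a,b}B_{\hat p}(a,b)\,\bar y_a'\bar y_b+O_P(n^{-1/2}+n^{\zeta-1}).$$

The next lemma is a version of known row-wise bounds [12] under our moment assumption.

**Lemma 2.** *(Correct number of communities.) Let Assumption 1 hold and fix $\epsilon>0$. With high probability:*

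*(a) $\|\sqrt n\,\hat U_K\mathcal O-\Pi\Sigma_n^{-1/2}\|_{2\to\infty}\le n^{-1/2+\epsilon}$ for an orthogonal matrix $\mathcal O$;*

*(b) the column space of $\hat U_K$ contains a vector $h$ with $\|h-\mathbf 1\|_\infty\le n^{-1/2+\epsilon}$;*

*(c) $\|\hat\Pi_K-\Pi\mathcal P\|_{2\to\infty}\le n^{-1/2+\epsilon}$ for a permutation matrix $\mathcal P$.*

All proofs are in the Appendix.

## 3 The Hidden Penalty

The following theorem involves no randomness.

**Theorem 1.** *(Hidden penalty.) Let $\hat U\in\mathbb R^{n\times k}$ have orthonormal columns, and suppose its column space contains a vector $h$ with $\|h-\mathbf 1\|_\infty\le\eta$. Let $Y$ be the output of DFSP computed from $\hat U$. For every partition of the nodes into $K<k$ classes of size at least $p_0n$,*
$$\sum_{a=1}^K\big(1-\|\bar y_a\|_\infty\big)\ \ge\ \frac{p_0}{64\,n\|\hat U\|_{2\to\infty}^2}-\frac{3\eta}2 .$$

The left side measures how far $Y$ is from putting each class into a single community. The quantity $n\|\hat U\|^2_{2\to\infty}$ is the coherence, so flatter eigenvectors give a larger lower bound.

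**Remark 1.** The order is sharp. Take $K$ equal classes and split $t\le n/(2K)$ nodes off one of them. Let $\hat U$ consist of the $K+1$ normalized indicator vectors. Then $\eta=0$, $\|\hat U\|^2_{2\to\infty}=1/t$, and the left side equals $Kt/n$.

## 4 Asymptotic Consistency

Put $\zeta_*=1$ for networks with loops and $\zeta_*=3/4$ for networks without loops. In this section the types are $e_1,\ldots,e_K$.

**Assumption 2.** The nodes are partitioned into $\mathcal C_1,\ldots,\mathcal C_K$ with $|\mathcal C_a|/n\to p_a>0$. For some $0\le\zeta<\zeta_*$, all but $O(n^\zeta)$ nodes of $\mathcal C_a$ are pure nodes of community $a$. For $i\ne j$, the variance of $A(i,j)$ is a positive constant depending only on the classes of $i$ and $j$. If there are loops, their variances are positive constants depending only on the class.

The condition on off-diagonal variances holds for any nondegenerate $\mathcal F$ when all nodes are pure. With mixed nodes it holds, for instance, under additive noise with a fixed law.

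Theorem 1 is too weak when $k$ is large. The next lemma shows that the eigenvectors then have a different useful property.

**Lemma 3.** *(Spectral dichotomy.) Let Assumptions 1 and 2 hold and fix $\theta\in(0,\zeta_*)$. There are $C,\delta>0$ such that, with high probability, every $k\in\{K+1,\ldots,n\}$ satisfies at least one of the following:*

*(i) $\|\hat U_k\|^2_{2\to\infty}\le Cn^{-\theta}$;*

*(ii) for every node $i$, the column space of $\hat U_k$ contains a vector $y$ with $y(i)=1$ and $|y(j)|\le Cn^{-\delta}$ for all $j\ne i$.*

**Theorem 2.** *(Consistency of KDFSP.) Let Assumptions 1 and 2 hold, and suppose that*
$$B_p(a,b)<0\quad\text{for all distinct }a,b\in[K].\tag{2}$$
*Then for every $\epsilon>0$, with high probability,*
$$Q_K-\max_{k\in[n],\,k\ne K}Q_k\ \ge\ n^{\zeta_*-1-\epsilon}.$$
*In particular, KDFSP returns $K$ with high probability.*

Condition (2) is the signed form of the condition used for modularity in [9, 10]. For $K=2$ it is necessary apart from the boundary case. Indeed, if $B_p(1,2)>0$, Lemmas 1 and 2 give $Q_2\to-2B_p(1,2)<0=Q_1$.

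### 4.1 Examples

**Example 1.** For nonnegative weights, such as Bernoulli, Poisson or Uniform weights, (2) reads $P(a,b)\,p'Pp<(Pp)_a(Pp)_b$. This does not depend on $\mathcal F$.

**Example 2.** Take equal proportions, $P(a,a)=1$, and $P(a,b)=q<1$ for $a\ne b$. Then $u^+$ and $u^-$ are constant vectors, and the bracket in (1) equals $-\rho(1-q)/K$ for $a\neq b$. So (2) holds for every $\mathcal F$, including Normal and $\pm1$ weights.

**Example 3.** In a pure network, erase each edge independently with a fixed probability less than one. The result is again an MMDF network with the same $B_p$, so Theorem 2 covers missing edges.

## 5 Networks with Many Mixed Nodes

We now allow a positive fraction of mixed nodes, at the price of specializing the distribution.

**Assumption 3.** Every node has one of the fixed types $\pi_1,\ldots,\pi_J$, where $\pi_a=e_a$ for $a\le K$. The proportions converge to $p$, with all $p_a>0$. Finally, $A=\Omega+\sigma W$, where $\sigma>0$ and $W$ has $N(0,1)$ entries off the diagonal and $N(0,2)$ entries on it.

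The diagonal convention makes the law of $W$ orthogonally invariant, which our proof uses. Here $\Sigma=\sum_ap_a\pi_a\pi_a'$.

**Definition 1.** (Limit map.) Let $V$ be a $K\times m$ matrix whose columns are types. Run $K$ steps of SP, in the inner product $x'\Sigma^{-1}y$, on the set
$$\{\pi_a-Vt:\ a\in[J],\ t\in\mathbb R^m,\ \|t\|\le1\}.\tag{3}$$
Write the pivots as $r_l=\pi_{a_l}-Vt_l$. Put $\mathsf R=(r_1,\ldots,r_K)$ and $\mathsf T=(t_1,\ldots,t_K)$. For any choice of ties and representations, we call
$$\Psi(\pi)=\mathcal N\begin{pmatrix}-\mathsf T\mathsf R^{-1}\pi\\ \mathsf R^{-1}\pi\end{pmatrix}\tag{4}$$
a *limit map* of $(\Sigma,V)$.

The matrix $\mathsf R$ is invertible because (3) contains $e_1,\ldots,e_K$. Since $\mathbf 1'\mathsf R=\mathbf 1'-\mathbf 1'\mathsf T$, the entries of the vector inside $\mathcal N$ sum to one.

**Theorem 3.** *(Overspecified DFSP.) Let Assumption 3 hold and fix $m\ge1$. Run DFSP with $K+m$ communities, and let the columns of $V$ be the types of the first $m$ pivots.*

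*(a) The columns of $V$ converge jointly in law to $m$ independent draws from*
$$\mathbb P(\pi_a)\ \propto\ p_a\exp\big(\tfrac12\pi_a'\Sigma^{-1}\pi_a\big).$$

*(b) With the infimum taken over the limit maps of $(\Sigma,V)$,*
$$\inf_\Psi\ \frac1n\sum_{i=1}^n\big\|\hat\Pi_{K+m}(i,:)'-\Psi(\Pi(i,:)')\big\|_1\to0\quad\text{in probability.}$$

Thus SP spends its *first* $m$ steps on extreme entries of the noise eigenvectors, and these pivots can be mixed nodes. The law in (a) and the limit maps do not depend on $P$, $\rho$ or $\sigma$.

A limit map cannot send every pure type to a unit vector. This gives a penalty of constant order.

**Corollary 1.** *(Light overlap.) Fix the types, $P,\rho,\sigma$ and $k_{\max}\ge K$. Let $p^0$ be supported on the pure types and satisfy (2). There is $\epsilon_0>0$ such that, under Assumption 3 with $\|p-p^0\|_1<\epsilon_0$, the maximizer of $Q_k$ over $k\le k_{\max}$ equals $K$ with high probability.*

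A limit map can, however, pull mixed types apart, and modularity rewards this. The next result uses the seven types from the simulations in [2]. There, 60% of the nodes are pure. Here the fraction is small.

**Corollary 2.** *(Heavy overlap.) Let $K=3$ and $P=(1-q)I+q\mathbf 1\mathbf 1'$ with $0\le q<1$, and fix any $\rho,\sigma>0$. Give proportion $\epsilon/3$ to each pure type, and proportion $(1-\epsilon)/4$ to each of*
$$(0.2,0.4,0.4),\quad(0.4,0.2,0.4),\quad(0.4,0.4,0.2),\quad(\tfrac13,\tfrac13,\tfrac13).$$
*Under Assumption 3, for every sufficiently small fixed $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \mathbb P\big(Q_4>\tfrac32Q_3>0\big)>0.9 .$$

So KDFSP is inconsistent here, although DFSP with $k=3$ recovers every membership vector. The variant that increases $k$ until $Q_k$ stops increasing fails as well.

## 6 Conclusion

KDFSP is protected from overfitting by its vertex hunting step. Delocalized surplus eigenvectors force DFSP to blur the pure nodes. This makes the estimator consistent when pure nodes dominate, while in heavily mixed networks the same eigenvectors can raise the modularity.

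Our results concern dense networks with fixed $K$, and Section 5 is proved only for orthogonally invariant noise. Extending it to other weights, or to a zero diagonal, calls for extreme value results for edge eigenvectors. Such results were recently obtained for Wigner matrices [15, 16], and would be needed here with a large low-rank mean and a variance profile.

## Appendix A Proofs

We use repeatedly that a symmetric random matrix with independent centered entries and bounded fourth moments has norm $O_P(\sqrt n)$ [17]. The letters $c,C$ denote positive constants.

### A.1 Proof of Lemma 1

For any $n\times n$ matrix $N$, both $|\operatorname{tr}(Y'NY)|$ and $\|N\mathbf 1\|_1$ are at most $\min(n\|N\|,\sum_{i,j}|N(i,j)|)$. Let $\bar A^\pm$ equal $\omega^\pm(a,b)$ on $\mathcal C_a\times\mathcal C_b$. Then $\|A^\pm-\mathbb EA^\pm\|=O_P(\sqrt n)$, and the absolute entries of $\mathbb EA^\pm-\bar A^\pm$ sum to $O(n^{1+\zeta})$.

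On nonnegative vectors, the map $d\mapsto dd'/\|d\|_1$ is 3-Lipschitz for the entrywise $l_1$ norms. So replacing $A^\pm$ by $\bar A^\pm$ changes the numerator and denominator of $Q(Y)$ by $O_P(n^{3/2}+n^{1+\zeta})$, uniformly in $Y$. After the replacement, the denominator has order $n^2$ and the ratio is exactly $\sum B_{\hat p}(a,b)\bar y_a'\bar y_b$. ∎

### A.2 Proof of Lemma 2

Put $E=A-\Omega$ and $U=\Pi\Sigma_n^{-1/2}/\sqrt n$. The columns of $U$ are orthonormal, $\|U\|_{2\to\infty}=O(n^{-1/2})$ and $\|E\|=O_P(\sqrt n)$. By Weyl's inequality, the diagonal matrix $\hat\Lambda$ of leading eigenvalues has $\|\hat\Lambda^{-1}\|=O_P(1/n)$. The eigenvalue equation gives
$$(I-UU')\hat U_K=(I-UU')E\hat U_K\hat\Lambda^{-1}.\tag{5}$$
This matrix has norm $O_P(n^{-1/2})$, so $U'\hat U_K$ is within $O_P(1/n)$ of an orthogonal matrix.

Rosenthal's inequality and a union bound give $\|EU\|_{2\to\infty}=O_P(n^{\epsilon/2})$. Hence
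$$\|E\hat U_K\|_{2\to\infty}\le\|EU\|_{2\to\infty}+\|E\|\,\|(I-UU')\hat U_K\|=O_P(n^{\epsilon/2}).$$
Also $\|UU'E\hat U_K\|_{2\to\infty}=O_P(1)$. So the rows of (5) are uniformly $O_P(n^{-1+\epsilon/2})$, which proves (a).

For (b), take $h=\sqrt n\,\hat U_K\mathcal O\Sigma_n^{1/2}\mathbf 1$. For (c), we use [11, Theorem 3]: if the input rows are within a sufficiently small $\eta$ of those of $\Pi X$, where $X$ and $X^{-1}$ are bounded, then the $K$ pivots of SP are within $O(\eta)$ of the rows of $X$, in some order. Taking $X=\Sigma_n^{-1/2}$ gives $Z=\Pi\mathcal P+O_P(n^{-1/2+\epsilon/2})$ row-wise. Finally, $\mathcal N$ is Lipschitz near the simplex. ∎

### A.3 Proof of Theorem 1

We may assume $\eta\le1/3$, since otherwise the bound is negative. Let $x_i=\sqrt n\,\hat U(i,:)'$, so that $\sum_ix_ix_i'=nI_k$.

*Step 1: the pivots.* Let $R_j$ be the norm and $q_j$ the direction of the residual selected at step $j$. The mean squared residual at that step is $k-j+1$, so
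$$R:=\sqrt n\,\|\hat U\|_{2\to\infty}=R_1\ge\cdots\ge R_k\ge1.$$
Put $f_j(i)=x_i'q_j/R_j$. The greedy choice gives $|f_j|\le1$ and $f_j(i_j)=1$. For $l<j$ we have $f_j(i_l)=0$. For $l>j$, Pythagoras' theorem gives $R_j^2\ge R_j^2f_j(i_l)^2+R_l^2$. Therefore
$$\frac1{2R_j^2}\le1-f_j(i_l)\le2\qquad(l\ne j).\tag{6}$$

*Step 2: one row.* Fix a node $i$ and put $z=Z(i,:)$. Let $z_+$ and $z_-$ be the $l_1$ norms of its positive and negative parts. Every $y$ in the column space of $\hat U$ satisfies
$$y(i)=\sum_jz_j\,y(i_j).\tag{7}$$
Taking $y=h$ gives $|z_+-z_--1|\le\eta(1+z_++z_-)$. Since $\eta\le1/3$, it follows that
$$1+z_++z_-\le3z_+,\qquad|z_+-z_--1|\le3\eta z_+.\tag{8}$$

For each class, choose a coordinate at which $\bar y_a$ is largest, and let $s=s(i)$ be the coordinate chosen for the class of $i$. Put $\xi_i=1-Y(i,s)$ and $\varepsilon_i=2\xi_i+3\eta$. Call $i$ *good* if $\varepsilon_i\le1/(8R_s^2)$.

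Let $i$ be good. Then $z_s>0$, and the other positive entries of $z$ sum to $\xi_iz_+$. By (6), (7) and (8),
$$0\le1-f_s(i)=\Big(1-\sum_jz_j\Big)+\sum_{j\ne s}z_j\big(1-f_s(i_j)\big)\le\varepsilon_iz_+-\frac{z_-}{2R_s^2}.$$
Thus $z_-\le2R_s^2\varepsilon_iz_+\le z_+/4$. Since $3\eta\le1/8$, (8) now gives $z_+\le2$. Consequently, every good node satisfies
$$f_s(i)\ge\tfrac34,\qquad\sum_{j\ne s}|z_j|\le5R_s^2\varepsilon_i.\tag{9}$$

*Step 3: summation.* Suppose first that some class has $R_s^2\ge4/p_0$. Since $\sum_if_s(i)^2=n/R_s^2$, (9) shows that this class has at most $p_0n/2$ good nodes. Its remaining nodes give $\sum_i\varepsilon_i\ge p_0n/(16R^2)$.

Suppose instead that $R_s^2<4/p_0$ for every class. Let $D_i\le R$ be the distance from $x_i$ to the span of the at most $K$ chosen pivots $x_{i_s}$. For a good node, (9) gives $D_i\le5RR_s^2\varepsilon_i$. For any other node, $8R_s^2\varepsilon_i>1$. In both cases $D_i^2\le8R^2R_s^2\varepsilon_i$. Since $k>K$ and $\sum_ix_ix_i'=nI_k$, we have $\sum_iD_i^2\ge n$. Hence $\sum_i\varepsilon_i\ge p_0n/(32R^2)$.

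The theorem follows because $\sum_a(1-\|\bar y_a\|_\infty)\ge n^{-1}\sum_i\xi_i$. ∎

### A.4 Proof of Lemma 3

*Step 1: the local law.* Let $H=(A-\mathbb EA)/\sqrt n$, $s_{ij}=\mathbb EH(i,j)^2$ and $G(z)=(H-z)^{-1}$. For $\operatorname{Im}z>0$, let $\mathfrak m_i(z)$ be the unique solution with positive imaginary parts of
$$-1/\mathfrak m_i=z+\sum_js_{ij}\mathfrak m_j.$$
By uniqueness, $\mathfrak m_i$ is constant on each class. Taking imaginary parts gives $\operatorname{Im}\mathfrak m_i/|\mathfrak m_i|^2\ge c\operatorname{Im}\mathfrak m_i$, so $|\mathfrak m_i|\le C$. The equation then gives $|\mathfrak m_i|\ge c$ for bounded $z$.

We also have $s_{ij}\le C/n$, $\sum_ls_{il}s_{lj}\ge c/n$, and bounded normalized moments. So conditions (A)–(D) of Ajanki, Erdős and Krüger [18] hold. We use three of their results.

- (Corollary 1.3 and Theorem 4.1.) Each $\mathfrak m_i$ is the Stieltjes transform of a symmetric density $\nu_i$. These densities are uniformly comparable, and their common support has a right endpoint $\lambda_*\asymp1$. For small $x\ge0$ we have $\nu_i(\lambda_*-x)\asymp\sqrt x$. Near $\pm\lambda_*$ we have $\operatorname{Im}\mathfrak m_i(z)\le C|z\mp\lambda_*|^{1/2}$.
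- (Corollary 1.10.) For every $\delta>0$, $\|H\|\le\lambda_*+n^{\delta-2/3}$ with high probability.
- (Theorem 1.13.) Fix $\delta>0$. For deterministic unit vectors $v,w$, and $z=x+\mathrm iy$ near $\pm\lambda_*$ with $y\ge n^{\delta-1}$,
$$|v'(G-\operatorname{diag}\mathfrak m)w|\le n^\delta\Big(\sqrt{\frac{\max_i\operatorname{Im}\mathfrak m_i}{ny}}+\frac1{ny}\Big),$$
except with probability smaller than any power of $1/n$.

Put $\ell=n^{-2\theta/3}$ and
$$\mathcal D=\{x+\mathrm iy:\ \big||x|-\lambda_*\big|\le\ell,\ \ \ell n^{-\delta}\le y\le\ell\}.$$
On $\mathcal D$ we have $\operatorname{Im}\mathfrak m_i\le C\sqrt\ell$, so the error above is $O(n^{2\delta-(1-\theta)/2}\sqrt\ell)$. Take $\delta$ small and use a union bound over a polynomially fine net. With high probability,
$$v'G(z)w=v'(\operatorname{diag}\mathfrak m)w+O(n^{-\delta}\sqrt\ell)\tag{10}$$
for all $z\in\mathcal D$ and all $v,w$ among the $e_i$ and the columns of the matrix $U$ from A.2.

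*Step 2: adding the mean.* Write $A/\sqrt n=H-D+U\Lambda U'$, where $\|\Lambda^{-1}\|=O(n^{-1/2})$. With loops, $D=0$. Without loops, $D$ is the diagonal part of $\Omega/\sqrt n$. In that case $\theta<3/4$, so $\|D\|/y\le n^{-\delta}$ on $\mathcal D$ if $\delta$ is small.

The resolvent $G_1=(H-D-z)^{-1}$ equals $G+GDG+GDG_1DG$. For our test vectors, $\|Gv\|^2=\operatorname{Im}(v'Gv)/y\le C\sqrt\ell/y$. Since $\|G_1\|\le1/y$, (10) holds for $G_1$ too.

As is usual for finite-rank deformations [19], we write the resolvent of $A/\sqrt n$ as
$$G_2=G_1-G_1U(\Lambda^{-1}+U'G_1U)^{-1}U'G_1.$$
All but $o(n)$ nodes are pure, so $U'G_1U$ is within $o(1)$ of the diagonal matrix formed by the $K$ values of $\mathfrak m_i$. The middle inverse is therefore bounded. Also $\|e_i'G_1U\|=O(\sqrt\ell)$, so the entries of $G_2-G_1$ are $O(\ell)$. For small $\delta$ we conclude that
$$G_2(i,j)=\mathfrak m_i1_{i=j}+O(n^{-\delta}\sqrt\ell)\quad\text{on }\mathcal D.\tag{11}$$

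*Step 3: the two cases.* Let $\lambda_1,\lambda_2,\ldots$ be the eigenvalues of $A/\sqrt n$ in decreasing magnitude. Weyl's inequality gives $|\lambda_{K+1}|\le\|H-D\|\le\lambda_*+\ell$.

Suppose $|\lambda_k|\ge\lambda_*-\ell$. Then $\lambda_{K+1},\ldots,\lambda_k$ lie within $\ell$ of $\pm\lambda_*$. Lemma 2(a), the spectral theorem and (11) give
$$\|\hat U_k(i,:)\|^2\le\frac Cn+2\ell\sum_\pm\operatorname{Im}G_2(\pm\lambda_*+\mathrm i\ell)(i,i)\le C\ell^{3/2}.$$
This is (i).

Suppose $|\lambda_k|<\lambda_*-\ell$. Fix a smooth $\psi\ge0$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Put $\varphi(x)=\psi((x-\lambda_*)/\ell)$. The columns of $\varphi(A/\sqrt n)$ lie in the column space of $\hat U_k$. We estimate them by the Helffer–Sjöstrand formula
$$\varphi(\lambda)=\frac1\pi\int\frac{\bar\partial\tilde\varphi(z)}{\lambda-z}\,dx\,dy,\qquad\tilde\varphi(x+\mathrm iy)=\psi(y/\ell)\sum_{r=0}^q\varphi^{(r)}(x)\frac{(\mathrm iy)^r}{r!},$$
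with a fixed integer $q\ge2/\delta$. The function $\bar\partial\tilde\varphi$ is supported in a square of side $2\ell$ and bounded by $C\ell^{-1}(|y|/\ell)^q$.

For $|y|\ge\ell n^{-\delta}$ we use (11) and its complex conjugate. For smaller $|y|$ we bound $G_2$ and $\mathfrak m_i$ by $1/|y|$, and this region contributes $O(n^{-2})$. Hence
$$\varphi(A/\sqrt n)(i,j)=1_{i=j}\int\varphi\,\nu_i+O(n^{-\delta}\ell^{3/2}).$$
Since $\int\varphi\,\nu_i\asymp\ell^{3/2}$, dividing column $i$ by its diagonal entry gives (ii). ∎

### A.5 Proof of Theorem 2

Choose $\theta$ with $\max(\frac12,\zeta,\zeta_*-\epsilon)<\theta<\zeta_*$, and write $B=B_{\hat p}$. For large $n$, its off-diagonal entries are at most $-c$, so its diagonal entries are at least $c$. Since $\|\bar y_a\|^2\le\|\bar y_a\|_\infty$,
$$\operatorname{tr}B-\sum_{a,b}B(a,b)\bar y_a'\bar y_b\ \ge\ c\Big[\sum_a(1-\|\bar y_a\|_\infty)+\sum_{a\ne b}\bar y_a'\bar y_b\Big].\tag{12}$$
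The error in Lemma 1 is $o_P(n^{\theta-1})$, and Lemma 2(c) gives $Q_K=\operatorname{tr}B+o_P(n^{\theta-1})$. It therefore suffices to bound the bracket below by $cn^{\theta-1}$ for $Y=\hat\Pi_k$, simultaneously for all $k\ne K$.

If $k<K$, two of the $\bar y_a$ attain their maxima $x$ and $x_1$ at the same coordinate. The bracket is then at least $(1-x)+(1-x_1)+xx_1\ge1$.

If $k>K$, Lemma 2(b) supplies a vector $h$ with $\eta=o(n^{\theta-1})$, the same for all $k$. In case (i) of Lemma 3, Theorem 1 gives the required bound.

In case (ii), fix $s\in[k]$ and apply (7) to the vector $y$ attached to the node $i_s$. For $i\ne i_s$, (8) gives
$$|Z(i,s)|\le Cn^{-\delta}(1+z_++z_-)\le3Cn^{-\delta}z_+.$$
Thus $\hat\Pi_k(i,s)\le3Cn^{-\delta}$ for all $i\ne i_s$. So $\|\bar y_a\|_\infty\le3Cn^{-\delta}+1/|\mathcal C_a|$, and the bracket is at least one for large $n$. ∎

### A.6 Proof of Theorem 3

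We use the following *continuity of SP*. Suppose compact sets converge in Hausdorff distance to a set spanning at least $r$ dimensions. Then every limit point of their first $r$ pivots is a valid sequence of pivots for the limit set. This follows by induction, because the selected residuals stay bounded away from zero and so the projections converge.

*Step 1: a Gaussian coupling.* Write $\hat U_{K+m}=(\hat U_K,\hat U_\perp)$. By (5), $\|U'\hat U_\perp\|=O_P(n^{-1/2})$. The law of $A$ is invariant under conjugation by orthogonal matrices that fix the columns of $U$. So the column space of $(I-UU')\hat U_\perp$, on the high-probability event that it has dimension $m$, is a uniformly distributed subspace of the complement of $U$.

We can therefore couple it to equal the column space of $(I-UU')\Xi$, where $\Xi$ has independent rows $g_i\sim N(0,I_m)$. The Gram matrices of $(I-UU')\hat U_\perp$ and $(I-UU')\Xi/\sqrt n$ are both $I+O_P(n^{-1/2})$. The rows of $UU'\Xi$ and $\sqrt n\,UU'\hat U_\perp$ are uniformly $O_P(n^{-1/2})$. By Lemma 2(a), after a rotation, the rows of $\sqrt n\,\hat U_{K+m}$ are
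$$x_i=(v_i,g_i)+O_P(n^{-1/3}),\qquad v_i=\Sigma_n^{-1/2}\Pi(i,:)',\tag{13}$$
uniformly in $i$.

Put $L=\sqrt{2\log n}$. Within each type, the points $g_i/L$ converge in probability to the unit ball in Hausdorff distance. Indeed, a fixed small ball inside the unit ball has probability at least $n^{-1+c}$, while the complement of a larger concentric ball has probability at most $n^{-1-c}$.

*Step 2: proof of (b).* Passing to subsequences, we may assume that these convergences hold almost surely, that the error in (13) tends to zero, and that $(nL)^{-1}\sum_i\|g_i\|\to0$. We then argue along any further subsequence on which the types of all pivots are constant and the vectors $g_{i_j}/L$ converge.

The points $x_i/L$ converge to the unit ball of $\{0\}\times\mathbb R^m$. By continuity of SP, the vectors $g_{i_1}/L,\ldots,g_{i_m}/L$ converge to an orthonormal basis. Write $g_i=\sum_{j\le m}\tau_i(j)g_{i_j}$. Within each type the $\tau_i$ converge to the unit ball, and $n^{-1}\sum_i\|\tau_i\|\to0$.

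The span of the first $m$ pivots converges to $\{0\}\times\mathbb R^m$. Subtracting $\sum_j\tau_i(j)x_{i_j}$ from $x_i$ shows that its residual after $m$ steps is, uniformly in $i$,
$$\big(\Sigma^{-1/2}(\Pi(i,:)'-V\tau_i),\,0\big)+o(1).$$
By continuity of SP, the last $K$ pivots converge to a run as in Definition 1.

Split $Z(i,:)'$ into its first $m$ entries $\alpha_i$ and its last $K$ entries $\beta_i$. In the identity $x_i=\sum_jZ(i,j)x_{i_j}$, compare first the residuals and then the last $m$ coordinates. This gives, uniformly in $i$,
$$\beta_i=\mathsf R^{-1}(\Pi(i,:)'-V\tau_i)+o(1),\qquad\alpha_i=\tau_i-\mathsf T\beta_i+o(1).$$
The $\tau_i$ tend to zero on average, and $\mathcal N$ is bounded and continuous at vectors whose entries sum to one. This proves (b).

*Step 3: proof of (a).* First run SP on the points $(v_i,g_i)$. Put $b_d=2\log n+(d-2)\log\log n$, so that $n\mathbb P(\chi_d^2>b_d+x)\to c_de^{-x/2}$ with $c_d>0$.

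For independent variables $\chi^2_{d,i}$, the points $\chi^2_{d,i}+\|v_i\|^2-b_d$ of type $a$ converge to a Poisson process. Its intensity is proportional to $p_a\exp(\frac12\pi_a'\Sigma^{-1}\pi_a)e^{-x/2}dx$, and the processes for different types are independent. Three conclusions follow for the largest of the $\chi^2_{d,i}+\|v_i\|^2$:

- its value is $b_d+O_P(1)$;
- its type has the limit law in (a);
- its lead over the second largest is bounded away from zero in probability.

We show by induction that the same conclusions hold for the squared residuals at step $j\le m$, with $d=m-j+1$, conditionally on the earlier pivots. Write $g=g^\perp+\sum_{r<j}t(r)g_{i_r}$, with $g^\perp$ orthogonal to these $g_{i_r}$. The squared residual of $(v,g)$ at step $j$ is
$$\|g^\perp\|^2+(1+o_P(1))\Big\|v-\sum_{r<j}t(r)v_{i_r}\Big\|^2.\tag{14}$$
The second term is bounded when $\|g\|\le2L$, and a Gaussian vector violates this bound with probability $o(n^{-3})$.

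Given the indices and values of the earlier pivots, the other points are independent. Each is conditioned not to beat any earlier pivot. Generate them by drawing fresh Gaussian vectors and redrawing those that violate the condition. By (14) and the induction hypothesis, a violation has probability $O_P(1/n)$. So only $O_P(1)$ points are redrawn. Their new norms are $O_P(1)$, and they cannot win.

Among the fresh draws, the $\|g_i^\perp\|^2$ are independent $\chi^2_d$ variables. For fixed $C$, only $O_P(1)$ of them exceed $b_d-C$. For these points, $g_i-g_i^\perp=O_P(1)$ by independence, so (14) equals $\|g_i^\perp\|^2+\|v_i\|^2+o_P(1)$. Their full squared norms are $b_d+O_P(1)$, whereas all earlier winning values are at least $b_d+\log\log n-O_P(1)$. So with high probability none of them is redrawn. Letting $C\to\infty$ completes the induction.

Finally, the error in (13) changes the squared residuals in these $m$ steps by $O_P(Ln^{-1/3})$. This is smaller than the leads, so the first $m$ pivots are unchanged with high probability. ∎

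### A.7 Proof of Corollary 1

Put $\mathcal Q_p(\Psi)=\sum_{a,b}B_p(a,b)\Psi(\pi_a)'\Psi(\pi_b)$. By Lemmas 1 and 2, $Q_K\to\mathcal Q_p(\mathrm{id})$. By Lemma 1 and Theorem 3, $Q_{K+m}$ is within $o_P(1)$ of $\mathcal Q_p(\Psi)$ for some limit map $\Psi$.

We claim that no limit map sends all of $e_1,\ldots,e_K$ to unit vectors. Suppose $\Psi(e_a)$ is a unit vector, and put $\beta=\mathsf R^{-1}e_a$. Then $(-\mathsf T\beta,\beta)$ has exactly one positive entry. This entry equals $1+N$, where $N$ is the total negative mass.

If it were among the first $m$ entries, we would have $\beta\le0$. The entry would then be at most $\|\beta\|_1\le N$, which is impossible. So it is some $\beta_l$, and
$$(1+N)r_l=e_a+\sum_{j\ne l}|\beta_j|r_j.$$
Apply the linear functional $f_l$ of step $l$, defined as in A.3. It satisfies $f_l(r_l)=1$, $f_l(e_a)\le1$, and $f_l(r_j)<1$ for $j\ne l$. This forces $N=0$ and $r_l=e_a$.

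If this happened for every $a$, then $r_1$ would be some $e_a$. But (3) contains both $e_a\pm V(:,1)$, and one of these is strictly longer than $e_a$. This proves the claim.

By (12), $\mathcal Q_{p^0}(\Psi)<\mathcal Q_{p^0}(\mathrm{id})$ for every limit map at $p^0$. By compactness and continuity of SP, the inequality persists with a uniform gap for $p$ near $p^0$ and $m\le k_{\max}-K$. For $k<K$, the bound in A.5 gives a constant gap at $p^0$ for every membership matrix with $k$ columns. This gap persists by continuity of $B_p$. ∎

### A.8 Proof of Corollary 2

We compute at $\epsilon=0$, where
$$\Sigma^{-1}=\mathbf 1\mathbf 1'+100\,(I-\mathbf 1\mathbf 1'/3).$$
The value of $\pi'\Sigma^{-1}\pi$ is $1$ for the central type and $11/3$ for the other three mixed types. The law in Theorem 3(a) gives these three types total mass $3e^{4/3}/(1+3e^{4/3})>0.91$.

By symmetry, take $m=1$ and $V=w=(0.2,0.4,0.4)'$. Every point of (3) is a convex combination of the six points $e_a\pm w$, and residual norms are convex. The squared residuals of these six points are as follows, where $a\in\{2,3\}$.

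| | $e_1-w$ | $e_1+w$ | $e_a-w$ | $e_a+w$ |
|---|---|---|---|---|
| Step 1 | $96$ | $140/3$ | $56$ | $260/3$ |
| Step 2 | $0$ | $4$ | $50$ | $54$ |

Every other point of (3) puts positive weight on a point that does not attain the maximum. Hence $r_1=e_1-w$ and, up to symmetry, $r_2=e_2+w$. At the third step, the residual norm of $\pi-tw$ is proportional to $|(1,-1,3)\pi-t|$. Its unique maximizer is $r_3=e_3+w$.

So $\mathsf T=(1,-1,-1)$, and the vector inside $\mathcal N$ in (4) is
$$\Phi\pi=\big(\alpha(\pi),\ \pi-\alpha(\pi)w\big),\qquad\alpha(\pi)=\tfrac58\,(-1,1,1)\pi.$$
On the four mixed types $\frac18\le\alpha(\pi)\le\frac38$, so $\Phi\pi\ge0$ and $\Psi(\pi)=\Phi\pi$.

Let $\Gamma=\sum_{a,b}B_p(a,b)\pi_a\pi_b'$. This matrix is invariant under permutations of the communities and satisfies $\Gamma\mathbf 1=0$. Hence $\Gamma=\gamma(I-\mathbf 1\mathbf 1'/3)$. By the same symmetry, $\sum_ap_au_a^\pm\pi_a$ is a multiple of $\mathbf 1$. So for nonzero $x\perp\mathbf 1$,
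$$x'\Gamma x=\frac{\rho\,x'\Sigma P\Sigma x}{S^++S^-}>0,$$
and thus $\gamma>0$.

The map $\Phi$ sends $(0,1,-1)$ to $(0,0,1,-1)$, and it sends $(2,-1,-1)$ to $(-\frac52,\frac52,0,0)$. Therefore $\mathcal Q_p(\mathrm{id})=2\gamma$ and
$$\mathcal Q_p(\Psi)=\operatorname{tr}(\Phi\Gamma\Phi')=\gamma\Big(1+\frac{25}{12}\Big)=\frac{37}{24}\,\mathcal Q_p(\mathrm{id}).$$

Since $37/24>3/2$, continuity of SP and of $B_p$ gives $\mathcal Q_p(\Psi)>\frac32\mathcal Q_p(\mathrm{id})>0$ for all small $\epsilon>0$. The gap is uniform over the limit maps attached to these three choices of $V$, and their total limiting probability stays above $0.9$. Theorem 3 and Lemmas 1 and 2 complete the proof. ∎
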